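# Prior-Free Active Detection When Objects Explain the Votes

Claude

*Autonomous unpublished manuscript*

## Abstract

An active detector shows candidate objects to an expert and uses each answer to choose the next candidate. The analysis of Chen et al. (2014) rests on a prior under which the answers are independent. But the votes of a base detector are caused by objects: if one explanation of a vote is rejected, another must be true. Can a detector exploit this dependence without any prior?

We assume that the true objects explain the votes and that the expert answers correctly. Our benchmark is the smallest worst-case expected number of queries with which any policy brings a monotone submodular objective to a target $Q$. For $n$ binary voting elements without clutter, we give a randomized polynomial-time policy that reaches $Q-\beta$ within a factor $(\frac12+o(1))\ln n\cdot(1+\ln(Q/\beta))$ of this benchmark. The constant $\frac12$ is optimal unless NP has quasi-polynomial circuits. A bound of the same order holds for every integer-valued monotone submodular notion of explanation with threshold $n$, which covers weighted votes and clutter. One may also impose $m$ packing constraints, such as a limit on the number of objects, if they are relaxed by a factor $O(\log nm)$ in the benchmark. Under the same complexity assumption, a logarithmic relaxation is necessary.

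## 1. Introduction

When an automatic detector is unreliable, an expert has to check its output, and the order of the checks determines the cost. Chen et al. (2014) formalized this task, motivated by the search for orangutan nests in aerial photographs. They represent the base detector as a bipartite graph between voting elements and object hypotheses. Each answer covers some of the edges, and a greedy rule chooses the next query. Their objective is adaptive submodular when the labels are independent.

Independence leaves out much of what the graph tells us. Suppose an image patch comes from a pedestrian and votes for five positions. One of the five is then correct, and four rejections identify it. An image contains thousands of overlapping constraints of this kind. A joint prior that respects them is hard to specify, and for general correlated priors no efficient policy is competitive (Jiang et al., 2019).

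In this paper we keep the constraints and drop the prior. Call a set of hypotheses an *admissible scene* if it explains the votes. We seek a policy that is nearly minimax optimal over the admissible scenes of the given image. This differs from earlier worst-case covering problems in three ways:

1. There can be exponentially many admissible scenes. A guarantee that is logarithmic in their number is then no better than querying everything.
2. Returns need not diminish. A rejection can make the remaining hypotheses more valuable.
3. Randomization can save almost all of the queries, so the benchmark must include randomized policies.

The key observation is that factorial priors remain useful as *adversaries*. At each step we either find queries that make progress on every admissible scene, or construct a factorial prior that almost always respects the votes and on which every policy is slow.

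Our contributions are the following:

- For binary votes without clutter, we give a parameter-free policy with ratio $(\frac12+o(1))\ln n\cdot(1+\ln(Q/\beta))$ (Theorem 3).
- We extend the bound, up to a constant, to submodular explanations, and to packing constraints that are logarithmically relaxed in the benchmark (Theorem 4). This includes a guarantee for the number of objects actually found (Corollary 5).
- Assuming that NP has no quasi-polynomial circuits, we prove that the constant $\frac12$ is optimal and that a logarithmic relaxation is necessary. Both statements hold for the objective of Chen et al. (Theorem 7).

## 2. Related Work

**Detection by explaining votes.** Barinova et al. (2012) attribute each voting element to an object or to the background, and select objects greedily. Chen et al. (2014) add expert feedback. Their Corollary 3 compares greedy selection under a factorial prior with the worst-case optimum over *all* labelings. To guarantee full coverage for every labeling of $N$ hypotheses, it needs a tolerance of at most $2^{-N}$, which makes the factor linear in $N$.

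**Worst-case interactive covering.** The closest general result is due to Guillory & Bilmes (2010). For an integer objective and an explicitly listed class $\mathcal S$ of scenes, they obtain ratio $1+\ln(Q|\mathcal S|)$ against deterministic policies. In our setting $\ln|\mathcal S|$ can be of order $N$, and the list can be exponentially long. The worst-case bound of Golovin & Krause (2011) depends similarly on the smallest prior probability. Yuan & Tang (2022) remove this dependence when worst-case marginal gains never increase. Section 3 shows that our problem violates that condition. A product of two logarithms also arises in online set cover (Alon et al., 2009), where the unknown is the sequence of elements.

**Search with correlated priors.** Scenario priors admit logarithmic ratios in time polynomial in their support (Grammel et al., 2016; Navidi et al., 2020). For general priors given by an oracle, Jiang et al. (2019) prove a polynomial lower bound on the ratio. Ghuge et al. (2026) study a Bayesian problem with a promise like ours, namely that the true elements span a matroid. They approximate the best non-adaptive policy under arbitrary correlations, and the best adaptive policy for finding $k$ true elements in certain latent-variable models. We assume no distribution and compete with adaptive policies.

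## 3. Active Detection as a Hidden Cover Problem

**Votes and scenes.** Let $\mathcal G(\mathcal V,\mathcal H,\mathcal E)$ be the vote graph, with $N=|\mathcal H|$. The *scene* is the unknown set $S$ of true hypotheses. Querying $h$ returns $+1$ if $h\in S$ and $-1$ otherwise. The detector knows a class $\mathcal S$ that contains $S$. In the *binary votes setting*, $n=|\mathcal V|$ and

$$\mathcal S=\{S\subseteq\mathcal H:\ \text{every } v\in\mathcal V \text{ has a neighbor in } S\}.$$

Section 4.2 treats more general classes.

**The decision problem.** Observations form a set $\mathbf y\subseteq\mathcal H\times\{\pm1\}$. Progress is measured by a monotone submodular function $F$ on such sets, with $F(\emptyset)=0$. The objective of Chen et al. (2014, Lemma 1) qualifies for every discount factor $\gamma$. With binary votes and $\gamma=1$ it equals

$$F_{\rm edge}(\mathbf y)=\#\{(v,h)\in\mathcal E:\ v\text{ has a confirmed neighbor in }\mathbf y\}.$$

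The number of confirmed objects is another example.

Fix a target $Q$ and a tolerance $0<\beta<Q$, and replace $F$ by $\min\{F,Q\}$. Let $C_\beta(\pi,S)$ be the number of queries that policy $\pi$ makes on $S$ until $F\ge Q-\beta$, or $N$ if this never happens. Policies may be randomized and never repeat a query. The scene is fixed before their coins are tossed. The benchmark is

$$\mathsf{OPT}(\mathcal S)=\min_\pi\max_{S\in\mathcal S}\mathbb E\,C_0(\pi,S),$$

with no limit on computation. For integer $F$ and $Q$, taking $\beta=\frac12$ means reaching $Q$ exactly.

Our upper bounds are trivial if $\mathsf{OPT}(\mathcal S)=N$. In proving them we therefore assume $\mathsf{OPT}(\mathcal S)<N$, so that $Q$ is attainable on every scene in $\mathcal S$. We assume that set functions can be evaluated efficiently. We also draw uniform real numbers, whose truncation to polynomially many bits changes expected costs negligibly.

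**Motivating example.** Take three hypotheses with $s$ private voting elements each, and $3s$ further hypotheses that share one voting element. Let $F=F_{\rm edge}$ and $Q=3s$. The first three hypotheses are true in every admissible scene, so $\mathsf{OPT}\le3$.

Expected-gain greedy with the uniform prior searches the other $3s$ hypotheses instead, and needs $\Omega(N)$ queries in the worst case. So does the rule of Guillory & Bilmes. It minimizes the worst-case product of $Q-F$ and the number of consistent scenes. A query in the large group at least halves this product, whereas one of the first three multiplies it by $\frac23$. Finally, rejecting all but one member of the large group raises the worst-case gain of the last member from $0$ to $Q$. This violates the condition of Yuan & Tang.

## 4. The Prior-Free Framework

Given observations $\mathbf y$, let $U$ be the set of unqueried hypotheses and let $R=Q-F(\mathbf y)$. For $h\in U$ and a vector $p$ of probabilities, put

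$$\Delta_\pm(h)=F(\mathbf y\cup\{(h,\pm1)\})-F(\mathbf y),\qquad G_h(p)=p_h\Delta_+(h)+(1-p_h)\Delta_-(h).$$

We write $W\sim p$ for a random set that contains each $j$ independently with probability $p_j$. We say that $p$ *agrees with* $\mathbf y$ if it is $1$ on confirmed hypotheses and $0$ on rejected ones.

Our first lemma is a randomized counterpart of the teacher argument of Guillory & Bilmes (2010).

**Lemma 1.** *Let $0<\delta<1$ and let $p$ agree with $\mathbf y$. Suppose that $W\sim p$ lies in $\mathcal S$ with probability at least $1-\delta^2$, and that $G_h(p)\le r$ for all $h\in U$. Then $r\ge(1-\delta)^2R/\mathsf{OPT}(\mathcal S)$.*

*Proof.* Run an optimal policy from scratch on $W$, stopping when it reaches $Q$ or has made $\lfloor\mathsf{OPT}/\delta\rfloor$ queries. The expected number of queries is at most $\mathsf{OPT}+\delta^2\,\mathsf{OPT}/\delta=(1+\delta)\mathsf{OPT}$. By Markov's inequality, it reaches $Q$ with probability at least $(1-\delta^2)(1-\delta)$.

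Sum the gains $\Delta_\pm(h)$, evaluated at $\mathbf y$, over the answers it receives on $U$. When it reaches $Q$, this sum is at least $R$ by monotonicity and submodularity. Whether $h$ is queried is independent of the label of $h$. Hence

$$(1-\delta^2)(1-\delta)R\le\sum_{h\in U}P(h\text{ is queried})\,G_h(p)\le r(1+\delta)\mathsf{OPT}.\qquad\square$$

**Lemma 2.** *Fix a scene, and suppose a policy works in rounds. Suppose that, conditionally on the past, each round that starts with $R>\beta$ satisfies*

$$\mathbb E[\text{number of queries}]\le K\cdot\mathbb E[\text{increase of }F]/R.$$

*Then $\mathbb E\,C_\beta\le K(1+\ln(Q/\beta))$.*

*Proof.* Let $R_1=Q,\dots,R_k>\beta$ be the residuals at the starts of these rounds, and let $R_{k+1}$ be the final residual. Bound the last term below by $1$ and each other term by $\ln(R_j/R_{j+1})$. On every run,

$$\sum_{j=1}^k\frac{R_j-R_{j+1}}{R_j}\le1+\ln\frac Q\beta.\tag{4.1}$$

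Now sum the assumed inequality over the rounds and take expectations. □

### 4.1. Binary Votes

Call $v$ *open* if it has no confirmed neighbor, and let $U_v$ be its set of unqueried neighbors. For an open vote, $U_v$ contains a true hypothesis. We assign an index to each unqueried hypothesis and to each open vote:

$$\rho_h=\min\{\Delta_+(h),\Delta_-(h)\},\qquad\rho_v=\frac{2}{Z_v+\max_{h\in U_v}1/\Delta_+(h)},\quad Z_v=\sum_{h\in U_v}\frac1{\Delta_+(h)}.$$

If $\Delta_+$ vanishes somewhere on $U_v$, we set $\rho_v=0$.

**Algorithm 1** (one round, repeated while $R>\beta$)

1. Find the largest index $\rho$.
2. If it belongs to a hypothesis, query that hypothesis.
3. If it belongs to a vote $v$, draw independent times $T_h$, uniform on $[0,\Delta_+(h)]$, for $h\in U_v$. Query $U_v$ in increasing order of $T_h$ until a hypothesis is confirmed.

Step 3 tends to check the *least* valuable explanations first. A long search is then likely to end in a large gain.

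**Theorem 3.** *In the binary votes setting, for every $S\in\mathcal S$ and every $\delta\in(0,\frac12]$, Algorithm 1 satisfies*

$$\mathbb E\,C_\beta\le\frac{\ln(n/\delta^2)+3}{2(1-\delta)^2}\Big(1+\ln\frac Q\beta\Big)\mathsf{OPT}(\mathcal S).$$

*For large $n$, the choice $\delta=1/\ln n$ makes the first factor $\frac12\ln n+O(\ln\ln n)$.*

*Proof.* Fix a round. Put $L=\ln(n/\delta^2)\ge1$ and $r=(L+1)\rho/2\ge\rho$.

*The largest index is large.* Let $p$ agree with $\mathbf y$. For $h\in U$, set $p_h=1$ if $\Delta_+(h)\le r$, and $p_h=r/\Delta_+(h)$ otherwise. In the second case $\Delta_+(h)>\rho$, so $\rho_h\le\rho$ forces $\Delta_-(h)\le\rho$. In both cases $G_h(p)\le r+\rho=(L+3)\rho/2$.

The set $W\sim p$ surely explains every vote that is not open, and every open vote with some $h\in U_v$ satisfying $\Delta_+(h)\le r$. For any other vote we have $\rho_v>0$, hence $r>0$, and

$$Z_v+\frac1r\ge\frac2{\rho_v}\ge\frac2\rho=\frac{L+1}r.$$

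Thus $\sum_{h\in U_v}p_h=rZ_v\ge L$, and $v$ is unexplained with probability at most $e^{-L}$. A union bound gives $P(W\notin\mathcal S)\le\delta^2$. By Lemma 1,

$$\rho\ge R/K,\qquad\text{where }K=\frac{(L+3)\,\mathsf{OPT}(\mathcal S)}{2(1-\delta)^2}.$$

*The round gains at rate $\rho$.* Step 2 makes one query and gains at least $\rho$. In step 3, let $h^*$ minimize $\Delta_+$ over $U_v\cap S$. By monotonicity the round gains at least $\Delta_+(h^*)$, and it ends no later than the query to $h^*$. For $h\ne h^*$ we have $P(T_h<T_{h^*})\le\mathbb E[T_{h^*}]/\Delta_+(h)$. The expected number of queries is therefore at most

$$1+\sum_{h\in U_v\setminus\{h^*\}}\frac{\Delta_+(h^*)}{2\Delta_+(h)}=\frac{1+\Delta_+(h^*)Z_v}2\le\frac{\Delta_+(h^*)}{\rho}.$$

Lemma 2 completes the proof. □

### 4.2. Weighted Votes, Clutter and Sparse Scenes

We now let a scene be a subset of a set $\Omega\supseteq\mathcal H$ of *causes*. Causes outside $\mathcal H$ cannot be queried. Let $\phi:2^\Omega\to\{0,\dots,n\}$ be monotone and submodular, and let $A\in[0,1]^{m\times\Omega}$, where $n,m\ge1$. Define

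$$\mathcal S_\lambda=\{S\subseteq\Omega:\ \phi(S)=n\ \text{ and }\ A\mathbf 1_S\le\lambda\mathbf 1\}.$$

The true scene is assumed to lie in $\mathcal S_1$. This model can express the following kinds of knowledge.

- *Weights and clutter.* For nonnegative integer weights, $\phi(S)=\min\{n,\sum_v\max_{j\in S}w_{vj}\}$ requires only $n$ units of vote weight to be explained.
- *Systematic errors.* A cluster of similar votes, such as those cast by tree branches, can be given its own cause outside $\mathcal H$.
- *Known precision.* The function $\min\{k,|S\cap H'|\}$ requires $k$ true hypotheses in a group $H'$. Requirements are combined by adding their functions and their thresholds.
- *Sparsity.* Rows of $A$ can limit the number of objects per frame, of objects over a pixel, or of faulty clusters.

Randomization is essential here. If we know only that half of the hypotheses are true, a deterministic policy may need $N/2+1$ queries to find one. A random order needs fewer than two in expectation.

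The role of a single vote is now played by an inequality of Wolsey (1982). For $W\subseteq\Omega$ with $\phi(W)<n$, let

$$b(W)=1,\qquad a_j(W)=\frac{\phi(W\cup\{j\})-\phi(W)}{n-\phi(W)}\in[0,1].$$

If $\phi(W)=n$, let $b(W)=0$ and $a(W)=0$. By monotonicity and submodularity,

$$\langle a(W),\mathbf 1_S\rangle\ge b(W)\quad\text{whenever }\phi(S)=n.\tag{4.2}$$

Let $P_0$ be the polytope of all $x\in[0,1]^\Omega$ that agree with $\mathbf y$ and satisfy $Ax\le\mathbf 1$. For a nonempty polytope $P$, the routine $\mathrm{Solve}(P)$ uses linear programming to compute

$$\rho=\min_{x\in P}\max_{h\in U}G_h(x)=\max_q\min_{x\in P}\sum_{h\in U}q_hG_h(x),$$

where $q$ ranges over distributions on $U$. It returns $\rho$ together with an optimal $x$ and an optimal $q$.

Set $\eta=1/(2|\Omega|)$, $T=\lceil16(1+\ln n)/\eta\rceil$ and $s=\lceil32(|\Omega|+1)^2\ln(4T(|\Omega|+1))\rceil$.

**Algorithm 2** (one query, repeated while $R>\beta$)

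1. Let $(\rho_0,x^0,q^0)=\mathrm{Solve}(P_0)$ and $p^0=x^0$.
2. For $i=1,\dots,T$:
   - Let $(\hat a,\hat b)$ be the average of $(a(W),b(W))$ over $s$ independent samples $W\sim p^{i-1}$.
   - Let $(\rho_i,x^i,q^i)=\mathrm{Solve}(\{x\in P_0:\langle\hat a,x\rangle\ge\hat b\})$.
   - Set $p^i_j=1-(1-p_j^{i-1})(1-\eta x_j^i)$ for all $j\in\Omega$.
3. Choose $i\in\{0,\dots,T\}$ with the largest $\rho_i$, and query a hypothesis drawn from $q^i$.

**Theorem 4.** *Let $\lambda=36(1+\ln n)+\ln(8m)$. Algorithm 2 runs in polynomial time, and for every $S\in\mathcal S_1$,*

$$\mathbb E\,C_\beta\le324\,(1+\ln n)\Big(1+\ln\frac Q\beta\Big)\mathsf{OPT}(\mathcal S_\lambda).$$

*Without packing constraints, that is, when $A=0$, we have $\mathcal S_\lambda=\mathcal S_1$.*

The loop applies the continuous greedy method (Calinescu et al., 2011) on behalf of the adversary. If all the games have small value, $p^T$ is a prior to which Lemma 1 applies. Gupta & Levin (2020) also use sampling to handle Wolsey's inequalities, in online covering. The proof is in Appendix A.1.

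### 4.3. Consequences for Detection

Coverage is a proxy for finding objects. Theorem 4 also applies to the number of objects directly. Let $\mathsf{OPT}_k$ denote the benchmark for confirming $k$ objects.

**Corollary 5.** *Run Algorithm 2 with $\Delta_+\equiv1$ and $\Delta_-\equiv0$, and without a stopping rule. Let $k\ge1$ be any integer such that every scene in $\mathcal S_\lambda$ has at least $k$ true hypotheses. For every $S\in\mathcal S_1$ and $\epsilon\in(0,1)$, the expected number of queries until at least $(1-\epsilon)k$ objects are confirmed is at most*

$$324(1+\ln n)(1+\ln(1/\epsilon))\,\mathsf{OPT}_k(\mathcal S_\lambda).$$

*Proof.* Until $k$ objects are confirmed, these are the gains of the counting objective truncated at $Q=k$. Apply Theorem 4 with $\beta=\epsilon k$. □

The policy depends on neither $k$ nor $\epsilon$, so one run serves all these recall levels. The model itself may also be uncertain.

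**Corollary 6.** *Given $J$ models $(\Omega,\phi,A)$ on the same $\mathcal H$, there is a polynomial-time policy with the following property. If the scene lies in the class $\mathcal S_1$ of one of the models, then, with that model's $n$ and $\mathcal S_\lambda$,*

$$\mathbb E\,C_\beta=O\big((1+\ln n)\,(1+\ln(Q/\beta)+J\ln J)\big)\cdot\mathsf{OPT}(\mathcal S_\lambda).$$

For example, an unknown number of objects can be guessed within a factor of two using $J=\lceil\log_2N\rceil+1$ models. The proof is in Appendix A.2.

## 5. Optimality of the Guarantees

**Theorem 7.** *Suppose that NP does not have circuits of quasi-polynomial size. The following statements hold even for binary votes, $\Omega=\mathcal H$ and $F=F_{\rm edge}$.*

*(a) Let $0<\alpha<\frac12$. No randomized polynomial-time policy achieves*

$$\max_{S\in\mathcal S}\mathbb E\,C_\beta\le\alpha\ln n\,(1+\ln(Q/\beta))\,\mathsf{OPT}(\mathcal S)$$

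*on all instances of the binary votes setting with sufficiently large $n$.*

*(b) Let $0<\alpha<1$. No randomized polynomial-time policy achieves*

$$\max_{S\in\mathcal S_1}\mathbb E\,C_\beta\le N^\alpha\,\mathsf{OPT}(\mathcal S_{\alpha\ln n})$$

*on all instances with packing constraints and sufficiently large $n$.*

The two logarithms in (a) come from different obstacles. An efficient policy cannot recognize the regions in which the votes force a high density of objects. It also cannot find a small collection of regions that reaches the target. Our construction makes these losses multiply.

Call a 5-regular graph *far* if every 3-coloring leaves at least a fraction $\psi$ of its edges monochromatic. For some constant $\psi>0$, it is NP-hard to distinguish 3-colorable 5-regular graphs from far ones (Feige et al., 2002, building on Petrank, 1994). The next lemma is a form of the domatic number reduction of Feige et al. (2002).

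**Lemma 8.** *Fix $\epsilon\in(0,1)$. For large even $\ell$ there are integers $t\ge\ell$ and $d$, both $\exp(O(\ln\ell\ln\ln\ell))$, and integers $u_\kappa=\exp((1+o(1))\ln^\kappa\ell)$ for $\kappa=2,3$, with the following property. Quasi-polynomial circuits map each 5-regular graph $X$ on $\ell$ vertices to a family $I_\kappa(X)$ of $td$ sets that covers a universe of size $u_\kappa$, such that:*

- *if $X$ is 3-colorable, the family splits into $d$ covers of $t$ sets each;*
- *if $X$ is far, every cover has at least $(1-\epsilon)t\ln u_\kappa$ sets.*

We also need a standard consequence of the minimax theorem, in the style of Lipton & Young (1994) and Impagliazzo (1995).

**Lemma 9.** *Make the assumption of Theorem 7, and let $\zeta(\ell)\ge\ell$ be quasi-polynomial. For infinitely many $\ell$ there are distributions $\mathcal D_1$ on 3-colorable and $\mathcal D_0$ on far 5-regular graphs with $\ell$ vertices that no circuit of size $\zeta$ distinguishes with advantage greater than $1/\zeta$.*

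By averaging, this remains true for circuits with an auxiliary random input of any distribution that is independent of the graph. Both lemmas are proved in the appendix.

*Proof of Theorem 7(a).* Suppose such a policy $\pi$ exists. We clock it, so that it runs in polynomial time on all answer sequences. Choose $\alpha<\alpha'<\alpha''<\frac12$, and then $\epsilon$ with $\alpha/(1-\epsilon)<\alpha'$ and $2\alpha''<1-\epsilon$. Put

$$B=\lfloor\alpha''td\ln u_2\rfloor,\qquad M=\ell B.$$

The simulation below has quasi-polynomial size, regardless of $\mathcal D_0$ and $\mathcal D_1$. Apply Lemma 9 with $\zeta$ larger than this size.

*The instance.* Let $X,X_1,\dots,X_M$ be graphs. For each set $O\in I_2(X)$ and each $i\in[M]$, create a *block* $(O,i)$. It is a copy of $I_3(X_i)$, with the sets as hypotheses and the elements as votes. The blocks with second coordinate $i$ form *column* $i$. There are $N=(td)^2M$ hypotheses, and the blocks contain at most $E_0=Nu_3$ edges in total.

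For each element $e$ of the universe of $I_2(X)$, add a vote adjacent to all hypotheses in all blocks $(O,i)$ with $e\in O$. Duplicate this vote until its copies have between $3E_0$ and $4E_0$ edges in total. Let $Q$ be the number of added edges, and let $\beta=E_0$. Then

$$\ln n=(1+o(1))\ln u_3,\qquad1+\ln(Q/\beta)=(1+o(1))\ln u_2.$$

A scene is admissible exactly when it contains a cover in every block. Call $O$ *found* once a hypothesis in one of its blocks is confirmed. If the found sets cover the universe of $I_2(X)$, the target $Q$ is reached. Otherwise $F\le Q-3E_0+E_0<Q-\beta$.

*The simulation.* Its inputs are two graphs $X$ and $X^*$. Choose $i^*\in[M]$ uniformly, set $X_{i^*}=X^*$, and draw the other $X_i$ independently from $\mathcal D_1$. In each block outside column $i^*$, independently make a uniformly random one of the $d$ covers true, and all other hypotheses false. These graphs and covers belong to the auxiliary random input.

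Run $\pi$ for at most $B$ queries. Stop with outcome *touch* if it queries column $i^*$. Stop with outcome *done* if it reaches $Q-\beta$ first. The labels in column $i^*$ are never needed.

*Touching is rare.* Fix $X$. If $X^*\sim\mathcal D_1$, we may label column $i^*$ by the same rule as the others. The instance and its labels are then independent of $i^*$, so $P(\text{touch})\le B/M$. By Lemma 9, for $X^*\sim\mathcal D_0$,

$$P(\text{touch})\le B/M+1/\zeta=o(1).\tag{5.1}$$

From now on, $X^*\sim\mathcal D_0$.

*If $X$ is 3-colorable, done has constant probability.* In every admissible scene, at least a fraction $(1-\epsilon)\ln u_3/d$ of each block in column $i^*$ is true. Take a cover of $t$ sets in $I_2(X)$, and search each of their blocks in that column in random order until a confirmation. This shows that

$$\mathsf{OPT}(\mathcal S)\le\frac{td}{(1-\epsilon)\ln u_3}.$$

Complete the simulated labels to an admissible scene by making all of column $i^*$ true. The assumed guarantee gives $\mathbb E\,C_\beta\le\alpha'td\ln u_2$ for large $\ell$. By Markov's inequality and (5.1),

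$$P(\text{done})\ge1-\alpha'/\alpha''-o(1).$$

*If $X$ is far, done is rare.* The policy must now obtain confirmations in at least $(1-\epsilon)t\ln u_2$ blocks outside column $i^*$. Give such a block potential $1$ once it has a confirmation. Before that, give it potential $j/(d+1)$, where $j$ is the number of its $d$ covers that contain a rejected hypothesis.

Condition on the graphs, their splittings into covers, $i^*$, and the coins of $\pi$. In a block without a confirmation, the true cover is uniform among the $d-j$ remaining ones. A query to one of them increases the potential in expectation by

$$\frac1{d-j}\Big(1-\frac j{d+1}\Big)+\Big(1-\frac1{d-j}\Big)\frac1{d+1}=\frac2{d+1}.$$

Other queries leave it unchanged, and all increments lie in $[0,1]$. The final total potential is therefore at most $2B/d$ plus a mean-zero martingale term of variance at most $2B/d$. We have $2B/d\le2\alpha''t\ln u_2$ and $2\alpha''<1-\epsilon$. Chebyshev's inequality gives $P(\text{done})=O(1/(t\ln u_2))=o(1)$.

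Treat $X^*$ as part of the auxiliary input. The event *done* then distinguishes $X\sim\mathcal D_1$ from $X\sim\mathcal D_0$ with constant advantage, contradicting Lemma 9. □

If the blocks are built from $I_2$ in place of $I_3$, the vote graph has $u_2^{2+o(1)}$ edges. The same proof then excludes the ratio $c\ln^2|\mathcal E|$ for every $c<\frac18$.

*Proof of Theorem 7(b).* Choose $\epsilon<1-\alpha$ and $M=\lceil\exp(\ln^2\ell)\rceil$. Block $i\in[M]$ is a copy of $I_3(X_i)$ together with a *master* hypothesis adjacent to all of its votes. Row $i$ of $A$ equals $1/t$ on this block and $0$ elsewhere. Thus $N=M(td+1)=M^{1+o(1)}$.

Put $E_0=Nu_3$, and add $3E_0$ votes adjacent to exactly the masters. Let $\phi$ count the explained votes, and set $Q=3E_0M$ and $\beta=E_0$. Then $\ln n=(1+o(1))\ln u_3$. Confirming a master reaches $Q$, and $Q-\beta$ cannot be reached otherwise.

Choose $i^*$ and the graphs as before, with $X^*\sim\mathcal D_0$. A scene in $\mathcal S_{\alpha\ln n}$ has at most $\alpha t\ln n<(1-\epsilon)t\ln u_3$ true hypotheses in block $i^*$. It must therefore contain that block's master, so $\mathsf{OPT}(\mathcal S_{\alpha\ln n})=1$.

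Consider the scene consisting of this master and a random one of the $d$ covers in each other block. It lies in $\mathcal S_1$. A policy with the stated guarantee queries block $i^*$ within $2N^\alpha$ queries with probability at least $\frac12$. The argument for (5.1) bounds this probability by $2N^\alpha/M+1/\zeta=o(1)$, a contradiction. □

## 6. Conclusion

The assumption that objects explain the votes is enough for nearly minimax active detection in polynomial time. For binary votes without clutter, we determined the best ratio including its leading constant, assuming that NP has no quasi-polynomial circuits. For general submodular explanations we determined its order, and the constant remains open. Our benchmark is the worst admissible scene of the given image, and our expert makes no mistakes. Noisy answers and an experimental evaluation are left to future work.

## A. Proofs

### A.1. Proof of Theorem 4

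Each query uses polynomially many samples and linear programs of polynomial size. Fix the observations, and let $\rho=\max_i\rho_i$. By (4.2), the vector $\mathbf 1_S$ lies in every polytope passed to Solve, whatever the samples are. All the programs are thus feasible, and given the samples, the expected gain of the query is at least $\rho$.

Call the samples *accurate* if, in every iteration, each coordinate of $(\hat a,\hat b)$ is within $1/(8(|\Omega|+1))$ of its mean under $p^{i-1}$. By Hoeffding's inequality and a union bound, this has probability at least $\frac12$. Fix accurate samples, and put $\Lambda=1+\eta T\le18(1+\ln n)$. The vector $p^T$ agrees with $\mathbf y$. We check the other conditions of Lemma 1.

*Gains.* Coordinatewise, $x^0\le p^T\le x^0+\eta\sum_{i=1}^Tx^i$. Hence

$$G_h(p^T)\le G_h(x^0)+\eta\sum_{i=1}^Tx_h^i\Delta_+(h)\le\Lambda\rho.$$

*Packing constraints.* The same upper bound gives $Ap^T\le\Lambda\mathbf 1$. Let $Y$ be a coordinate of $A\mathbf 1_W$ for $W\sim p^T$. Since $e^z\le1+(e-1)z$ on $[0,1]$, independence gives $\mathbb Ee^Y\le e^{(e-1)\Lambda}$. Some coordinate therefore exceeds $\lambda$ with probability at most $me^{2\Lambda-\lambda}\le\frac18$.

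*Explanation.* Let $W_0\sim x^0$ and $W_i=W_{i-1}\cup D_i$, with independent $D_i\sim\eta x^i$. Then $W_i\sim p^i$. Suppose that $P(\phi(W_T)<n)>\frac14$. By monotonicity, $\mathbb E\,b(W_{i-1})>\frac14$ for every $i$. Accuracy and the constraint on $x^i$ give

$$\langle\mathbb E\,a(W_{i-1}),x^i\rangle\ge\mathbb E\,b(W_{i-1})-\tfrac18>\tfrac18.$$

Define $\Phi(W)=\sum_{k=1}^{n-\phi(W)}1/k$. This function is nonincreasing, lies in $[0,1+\ln n]$, and satisfies $\Phi(W)-\Phi(W\cup\{j\})\ge a_j(W)$. Moreover,

$$P(D_i=\{j\})\ge\eta x_j^i(1-\eta|\Omega|)=\eta x_j^i/2.$$

It follows that $\mathbb E[\Phi(W_{i-1})-\Phi(W_i)]>\eta/16$. The total expected decrease exceeds $T\eta/16\ge1+\ln n$, which is impossible. So $P(\phi(W_T)<n)\le\frac14$.

Altogether, $W\sim p^T$ lies outside $\mathcal S_\lambda$ with probability at most $\frac38<(\frac23)^2$. Lemma 1 with $\delta=\frac23$ yields $\Lambda\rho\ge R/(9\,\mathsf{OPT}(\mathcal S_\lambda))$. Averaging over the samples,

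$$\mathbb E[\text{increase of }F]\ge R/K,\qquad K=324(1+\ln n)\,\mathsf{OPT}(\mathcal S_\lambda).\tag{A.1}$$

Lemma 2 completes the proof. □

### A.2. Proof of Corollary 6

We use a variant of Exp3 (Auer et al., 2002). Each model $i$ has a weight $w_i$, initially $1$. Let $w=\sum_iw_i$. At each step, choose model $i$ with probability

$$\nu_i=\frac{w_i}{2w}+\frac1{2J},$$

and make one query with its copy of Algorithm 2. If one of its programs is infeasible, query any hypothesis in $U$. Let $z\in[0,1]$ be the gain divided by $R$. Multiply $w_i$ by $1+z/(2J\nu_i)$.

This multiplies $w$ by at most $1+z/J$. By (4.1), at termination

$$\ln w\le\ln J+(1+\ln(Q/\beta))/J.$$

Let $i$ be a correct model, and let $K$ be its constant in (A.1). We have $z/(2J\nu_i)\le1$, and $\ln(1+x)\ge x/2$ on $[0,1]$. By (A.1), each step therefore increases $\ln w_i$ by at least $1/(4JK)$ in conditional expectation. Since $w_i\le w$, we obtain $\mathbb E\,C_\beta\le4K(J\ln J+1+\ln(Q/\beta))$. □

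### A.3. Proof of Lemma 8

We include the proof to fix the parameters. It combines the partition systems of Feige (1998), the color symmetry used by Feige et al. (2002), and an agreement argument as in Moshkovitz (2015).

*The game.* Choose a random edge of $X$ and a random endpoint. One prover properly colors the edge, the other colors the endpoint, and they win if they agree. If $X$ is far, the value is at most $1-\psi/2$. By Raz (1998), the $r$-fold parallel repetition then has value at most $2^{-cr}$, for a constant $c>0$. Put

$$r=\lceil(7/c)\log_2\ln\ell\rceil,\quad\theta=\epsilon/3,\quad D=\lceil2/\theta\rceil,\quad\mu=\lceil\exp(\ln^\kappa\ell)\rceil.$$

*The partition system.* There are functions $f_1,\dots,f_\mu:[3]^r\to[D]$ with the following property. For every set $\Gamma\subseteq[3]^r\times[D]$ of at most $(1-\theta)D\ln\mu$ pairs with distinct first coordinates, some $f_z$ satisfies $f_z(\chi)\ne i$ for all $(\chi,i)\in\Gamma$.

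Indeed, a random function avoids a fixed $\Gamma$ with probability

$$(1-1/D)^{|\Gamma|}\ge e^{-|\Gamma|/(D-1)}\ge\mu^{-1+\theta/2}.$$

All $\mu$ independent functions fail with probability at most $\exp(-\mu^{\theta/2})$. There are only $\exp(\mathrm{polylog}\,\ell)$ choices of $\Gamma$, so a union bound applies. We hardwire the functions into the circuit.

*The set system.* There is one set for each pair $(a,\sigma)$, where $a$ is an $r$-tuple of edges and $\sigma$ gives a proper coloring of each coordinate separately. Thus $t=(5\ell/2)^r$ and $d=6^r$.

A *test* is a tuple $\tau=(b,a_1,\dots,a_D)$, where $b$ is an $r$-tuple of vertices and each $a_i$ is an $r$-tuple of edges incident to $b$ coordinatewise. The elements are the pairs $(\tau,z)$ with $z\in[\mu]$. Their number is $u_\kappa=\ell^r5^{rD}\mu=\mu^{1+o(1)}$. The set $(a,\sigma)$ contains $(\tau,z)$ if, for some $i$, we have $a=a_i$ and $f_z(\sigma|_b)=i$. Every element lies in some set, because each coloring of $b$ extends to each $a_i$.

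*Colorable graphs.* Fix a proper coloring. For each $r$-tuple of permutations of the three colors, apply the $j$-th permutation to the coloring in coordinate $j$. This selects one $\sigma$ for each $a$, and one coloring $\chi_b$ for each $b$. The element $(\tau,z)$ is covered by the selected set of $a_i$, where $i=f_z(\chi_b)$. The six permutations act simply transitively on the proper colorings of an edge. Hence these $6^r$ covers partition the family.

*Far graphs.* Suppose a cover has at most $(1-2\theta)t\ln\mu$ sets. Let $L_a$ be the set of $\sigma$ for which it contains $(a,\sigma)$. In a uniformly random test, each $a_i$ is uniform by regularity. By Markov's inequality, at least a fraction $\theta$ of the tests satisfy $\sum_i|L_{a_i}|\le(1-\theta)D\ln\mu$.

For such a test, no $f_z$ avoids $\Gamma=\{(\sigma|_b,i):\sigma\in L_{a_i}\}$. So two distinct pairs in $\Gamma$ have the same first coordinate. By symmetry among the indices, with probability at least $\theta/D^2$ the lists $L_{a_1}$ and $L_{a_2}$ have size at most $D\ln\mu$ and contain colorings that agree on $b$.

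Let the first prover answer $a_1$ with a random member of $L_{a_1}$. Let the second, given $b$, sample $a_2$ and answer with the restriction of a random member of $L_{a_2}$. A prover with an empty list answers arbitrarily. They win with probability at least $\theta/(D^4\ln^2\mu)$. For large $\ell$ this exceeds $\ln^{-7}\ell\ge2^{-cr}$, a contradiction. Every cover therefore has more than $(1-2\theta)t\ln\mu\ge(1-\epsilon)t\ln u_\kappa$ sets. □

### A.4. Proof of Lemma 9

Suppose the conclusion fails for all large $\ell$. Fix such an $\ell$ for which both kinds of graph exist, since otherwise the decision problem is trivial at that size. For every distribution on pairs $(X_1,X_0)$ of a 3-colorable graph and a far graph, some circuit $C$ of size at most $\zeta+1$ has $\mathbb E[C(X_1)-C(X_0)]>1/\zeta$.

By the minimax theorem, there is a distribution on such circuits with $\mathbb E\,C(X_1)-\mathbb E\,C(X_0)>1/\zeta$ for every pair. There are at most $2^{\ell^2}$ graphs. By Hoeffding's inequality, the average of some $O(\zeta^2\ell^2)$ circuits is within $1/(3\zeta)$ of $\mathbb E\,C(X)$ for all $X$ simultaneously. Thresholding this average separates 3-colorable graphs from far graphs. An NP-hard promise problem would then have quasi-polynomial circuits, contrary to the assumption. □
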